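# A short proof of the Tai–Espedal convergence rate for a space decomposition method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Tai and Espedal for the additive space decomposition method. The functional is strongly convex with a Lipschitz derivative, and the decomposition is stable. The error is reduced at every step if the functional is quadratic, and asymptotically if it is twice Fréchet differentiable at the minimizer. The proof consists of one comparison in each subspace and the trapezoidal rule. It needs no third derivative and no strengthened Cauchy–Schwarz inequality, and it gives a smaller reduction factor than the original proof. The companion theorem for the multiplicative method is proved under the triangular Cauchy–Schwarz inequality that its original proof uses. An example shows that the full-sum inequality cannot replace the triangular one with the same constant.

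*Mathematics Subject Classification.* 65J15, 65N55, 90C25.

*Key words and phrases.* Space decomposition, Schwarz method, convex minimization, rate of convergence.

**Contents.** 1. Introduction. 2. The problem and the two algorithms. 3. Convergence of the additive algorithm. 4. Convergence of the multiplicative algorithm. 5. Application to elliptic problems. 6. Conclusion.

## 1. Introduction

This work gives a short proof of the main theorem of Tai and Espedal [10, Theorem 3.1]. The theorem concerns a smooth, strongly convex functional $F$ which is minimized in parallel over the subspaces of a stable decomposition. With $u$ the minimizer and $u^n$ the iterates, it bounds the reduction of

$$|e^n|^2=\langle F'(u^n)-F'(u),\,u^n-u\rangle$$

at every step when $F$ is quadratic, and in the limit when $F$ is of class $C^3$.

The idea is to keep this measure of the error throughout. We split $u-u^n$ among the subspaces and offer each subproblem a fixed multiple of its own piece as a competitor. The linear terms of the competitors add up to a multiple of $|e^n|^2$, so $F$ decreases by at least a multiple of $|e^n|^2$. Moreover, $\frac12|e^n|^2$ is the trapezoidal approximation of $F(u^n)-F(u)$. The rule is exact for quadratic $F$, and asymptotically exact if $F''(u)$ exists. These two facts give both parts of the theorem.

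Several analyses of the method are available. The linear theory is surveyed in Xu [12]. In [10], the residual at the new iterate is estimated through second derivatives and a strengthened Cauchy–Schwarz inequality, and four third order remainders are then controlled. In Tai and Xu [11], global rates are obtained for the energy $F(u^n)-F(u)$. In Chen, Hu and Wise [1], that analysis is shortened for the multiplicative method. In Park [7], the additive method is identified with a gradient method through a generalized additive Schwarz lemma. Sharper energy estimates for strongly convex problems follow in Park [8] and, for the closely related randomized method, in Jiang, Park and Xu [3, Theorem 3.12]. A sharp multiplicative estimate for composite quadratic problems is given in Park [9].

The shortest earlier route to the additive theorem that we know combines the energy estimate of [3], [8] with the remainder estimates of [10]. Part of its length is due to the greater generality of [3], [8]. Even for smooth $F$ and exact solvers, however, it uses both an upper and a lower quadratic expansion of $F$ to contract the energy, and it must then return to $e^n$. Our proof uses only the upper expansion, and the trapezoidal rule replaces the remainder estimates. It needs no additive Schwarz lemma, no dual norm estimate and no Euler equation for the subproblems.

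The ingredients are not new. Comparison with a scaled splitting of the error is used in [3], [7], and has its origin in the analysis of gradient methods, see Nesterov [5]. Using strong monotonicity only against the minimizer is the restricted secant condition of Zhang and Yin [13]. Our constant improves that of [10], but it is essentially the one found for the energy in [3], and we claim no new rate. The contribution is the shorter proof. For the multiplicative method, treated in §4, only the second half of the original argument is simplified.

## 2. The problem and the two algorithms

Let $V\neq\{0\}$ be a real reflexive Banach space. We study

$$\min_{v\in V}F(v),\tag{2.1}$$

where $F$ is Gateaux differentiable and, for some $0<K\le L$,

$$K\|w-v\|^2\le\langle F'(w)-F'(v),w-v\rangle\le L\|w-v\|^2,\qquad\forall v,w\in V.\tag{2.2}$$

This holds if $F'$ is strongly monotone with constant $K$ and Lipschitz with constant $L$, as assumed in [10]. The functional is then strictly convex, coercive and weakly lower semicontinuous, so it has exactly one minimizer on each closed affine subspace. The solution of (2.1) is denoted by $u$, and $F'(u)=0$.

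Let $V_1,\dots,V_m$ be closed subspaces of $V$. We assume that every $v\in V$ has a splitting

$$v=\sum_{i=1}^m v_i,\qquad v_i\in V_i,\qquad\sum_{i=1}^m\|v_i\|^2\le C_1^2\|v\|^2.\tag{2.3}$$

**Algorithm 2.1** (additive).

*Step 1.* Take $u^0\in V$ and weights $\alpha_i>0$ with $\sum_i\alpha_i\le1$.

*Step 2.* Given $u^n$, let $w_i$ minimize $F$ over $u^n+V_i$, for $i=1,\dots,m$.

*Step 3.* Put $u^{n+1}=u^n+\sum_i\alpha_i(w_i-u^n)$ and return to Step 2.

**Algorithm 2.2** (multiplicative).

*Step 1.* Take $u^0\in V$.

*Step 2.* Given $w_0=u^n$, let $w_i$ minimize $F$ over $w_{i-1}+V_i$, successively for $i=1,\dots,m$.

*Step 3.* Put $u^{n+1}=w_m$ and return to Step 2.

Two consequences of (2.2) will be used. First,

$$|e^n|^2=\langle F'(u^n),u^n-u\rangle\ge K\|u^n-u\|^2.\tag{2.4}$$

Second, integrating $Kt\|v\|^2\le\langle F'(w+tv)-F'(w),v\rangle\le Lt\|v\|^2$ over $0\le t\le 1$ gives

$$\frac K2\|v\|^2\le F(w+v)-F(w)-\langle F'(w),v\rangle\le\frac L2\|v\|^2.\tag{2.5}$$

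**Remark 2.1.** These are the algorithms of [10], written for the sum $u^n$ of the components, see [10, Remark 2.1]. The constants of that paper are

$$C_p=\big(\alpha_{\min}^{-1/2}L+\alpha_{\max}^{1/2}C_2\big)C_1,\qquad C_s=C_1C_2.$$

Here $\alpha_{\min}$ and $\alpha_{\max}$ are the extreme weights, and $C_2>0$ is the constant of a strengthened Cauchy–Schwarz inequality. In §3, $C_2$ may be any nonnegative number.

## 3. Convergence of the additive algorithm

**Theorem 3.1.** *Assume (2.2) and (2.3), and let*

$$0<\theta\le\tau:=\frac{\alpha_{\min}K}{LC_1^2}.$$

*Then Algorithm 2.1 satisfies $|e^n|\to0$, and the following hold.*

(a) *If $F$ is quadratic, then $|e^{n+1}|^2\le(1-\theta)|e^n|^2$ for all $n\ge0$.*

(b) *If $F'$ is Fréchet differentiable at $u$, in particular if $F$ is of class $C^3$, then $|e^{n+1}|^2\le\beta_n|e^n|^2$ for all $n\ge0$, where $\beta_n\to1-\theta$.*

This contains [10, Theorem 3.1]. Indeed, $C=C_p^2/K^2$ satisfies

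$$C\ge\frac{L^2C_1^2}{\alpha_{\min}K^2}\ge\frac1\tau,$$

so we may take $\theta=1/(1+C)$. Then (b) gives $\beta_n\to C/(1+C)$, and hence $0<\beta_n<1$ for large $n$. In the energy norm of a quadratic $F$ we have $K=L=1$, and (a) gives the factor $C_p^2/(1+C_p^2)$.

The proof uses one lemma, which does not depend on the algorithm.

**Lemma 3.2** (trapezoidal rule). *Assume (2.2), let $u^n\to u$, and define $s_n>0$ by*

$$2\big(F(u^n)-F(u)\big)=s_n|e^n|^2,$$

*with $s_n=1$ if $u^n=u$. If $F$ is quadratic, then $s_n=1$. If $F'$ is Fréchet differentiable at $u$, then $s_n\to1$.*

*Proof.* Put $v=u^n-u$ and $\varphi(t)=\langle F'(u+tv),v\rangle$. Then

$$(s_n-1)|e^n|^2=2\int_0^1\varphi(t)\,dt-\varphi(1).$$

Since $F'(u)=0$, we have $\varphi(t)=t\langle F''(u)v,v\rangle+o(\|v\|^2)$ uniformly for $t\in[0,1]$, with no remainder if $F$ is quadratic. The term linear in $t$ cancels on the right, and $|e^n|^2\ge K\|v\|^2$ by (2.4). ∎

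*Proof of Theorem 3.1.* Split $u-u^n=\sum_iv_i$ as in (2.3). By (2.4),

$$\sum_i\langle F'(u^n),v_i\rangle=-|e^n|^2,\qquad\sum_i\|v_i\|^2\le\frac{C_1^2}{K}|e^n|^2.$$

Let $t=K/(LC_1^2)$. The minimality of $w_i$ gives both $F(w_i)\le F(u^n)$ and $F(w_i)\le F(u^n+tv_i)$. Using convexity, then these two inequalities, and then the upper bound in (2.5), we get

$$
\begin{aligned}
F(u^n)-F(u^{n+1})&\ge\sum_i\alpha_i\big(F(u^n)-F(w_i)\big)\\
&\ge\alpha_{\min}\sum_i\big(F(u^n)-F(u^n+tv_i)\big)\\
&\ge\alpha_{\min}\Big(t-\frac{LC_1^2}{2K}\,t^2\Big)|e^n|^2=\frac\tau2|e^n|^2.
\end{aligned}\tag{3.1}
$$

As $F$ is bounded below, summation over $n$ shows that $|e^n|\to0$, so $u^n\to u$ by (2.4). In the notation of Lemma 3.2, (3.1) implies $s_n|e^n|^2-s_{n+1}|e^{n+1}|^2\ge\theta|e^n|^2$, that is,

$$|e^{n+1}|^2\le\beta_n|e^n|^2,\qquad\beta_n=\frac{s_n-\theta}{s_{n+1}}.$$

By the lemma, $\beta_n=1-\theta$ in case (a) and $\beta_n\to1-\theta$ in case (b). ∎

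**Remark 3.1.** Convexity gives $F(u^n)-F(u)\le|e^n|^2$. Hence (3.1) also shows that $F(u^n)-F(u)$ is reduced by the factor $1-\tau/2$ at every step, under (2.2) and (2.3) alone.

## 4. Convergence of the multiplicative algorithm

For Algorithm 2.2 we assume in addition that, for all $z_j\in V$, $d_j\in V_j$ and $v_i\in V_i$,

$$\sum_{i<j}\langle F'(z_j+d_j)-F'(z_j),v_i\rangle\le C_2\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2}.\tag{4.1}$$

The condition printed in [10, (2.9)] is

$$\sum_{i,j}\langle F''(z_{ij})d_j,v_i\rangle\le C_2\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2},\qquad\forall z_{ij}\in V,\tag{4.2}$$

but in [10, (4.4)] it is applied to the sum over $i<j$ only. Restricted in that way, or with absolute values on its terms, (4.2) implies (4.1) by the mean value theorem. The following theorem is therefore [10, Theorem 4.1] under the hypothesis that its proof uses. Example 4.1 shows that the distinction matters.

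**Theorem 4.1.** *Assume (2.2), (2.3) and (4.1), and let $C=C_s^2/K^2$. Then Algorithm 2.2 satisfies $|e^n|\to0$, and the following hold.*

(a) *If $F$ is quadratic, then $|e^{n+1}|^2\le\frac{C}{1+C}|e^n|^2$ for all $n\ge0$.*

(b) *If $F'$ is Fréchet differentiable at $u$, then $|e^{n+1}|^2\le\beta_n|e^n|^2$ for all $n\ge0$, where $\beta_n\to\frac{C}{1+C}$.*

*Proof.* The argument up to (4.3) is that of [10], written with differences of $F'$ as in [1], [11]. Put $d_j=w_j-w_{j-1}\in V_j$ and $D=2(F(u^n)-F(u^{n+1}))$. Since $F'(w_j)$ vanishes on $V_j$, the lower bound in (2.5) gives $F(w_{j-1})-F(w_j)\ge\frac K2\|d_j\|^2$. Thus $\sum_j\|d_j\|^2\le D/K$.

Split $u^{n+1}-u=\sum_iv_i$ as in (2.3), so that $\sum_i\|v_i\|^2\le C_1^2|e^{n+1}|^2/K$. By (4.1),

$$|e^{n+1}|^2=\sum_i\langle F'(w_m)-F'(w_i),v_i\rangle=\sum_{i<j}\langle F'(w_j)-F'(w_{j-1}),v_i\rangle\le\sqrt{CD}\,|e^{n+1}|.$$

Therefore

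$$|e^{n+1}|^2\le2C\big(F(u^n)-F(u^{n+1})\big).\tag{4.3}$$

Summation over $n$ gives $|e^n|\to0$. The right side of (4.3) equals $C(s_n|e^n|^2-s_{n+1}|e^{n+1}|^2)$, so we may take $\beta_n=Cs_n/(1+Cs_{n+1})$. Lemma 3.2 now gives (a) and (b). ∎

**Example 4.1.** Part (a) is false if (4.1) is replaced by (4.2) with the same constant. The obstruction, triangular truncation of a Toeplitz matrix, was found for the SOR method by Oswald [6].

Regard $V=\mathbb C^m$ as a real space, with the coordinate subspaces $V_j$. Let $N$ be strictly lower triangular with $N_{jk}=\sqrt{-1}/(2\pi(j-k))$ for $j>k$, and let $A=I+N+N^*$. Hilbert's inequality [4],

$$\Big|\sum_{j\ne k}\frac{\bar x_jx_k}{j-k}\Big|\le\pi\sum_j|x_j|^2,$$

places the spectrum of $A$ in $[\frac12,\frac32]$. Take $\|v\|^2=v^*Av$ and $F(v)=\frac12\|v\|^2$. Then $u=0$ and $K=L=1$. As $A$ has unit diagonal, (2.3) and (4.2) hold with $C_1^2=2$ and $C_2=\frac32$. The factor in (a) would thus be $9/11$ for every $m$.

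One sweep solves $(I+N)u^1+N^*u^0=0$. With $d=(1,\dots,1)^T$ and $u^0=-A^{-1}(I+N)d$, this gives $u^1-u^0=d$ and $Au^1=N^*d$. Each of the $m$ substeps is an orthogonal projection which moves the iterate by a vector of norm one, so $|e^0|^2-|e^1|^2=m$. On the other hand,

$$|e^1|^2=(N^*d)^*A^{-1}(N^*d)\ge\frac1{6\pi^2}\sum_{k=1}^{m-1}\Big(1+\frac12+\dots+\frac1k\Big)^2.$$

The right side grows faster than $m$. Hence $|e^1|^2/|e^0|^2\to1$ as $m\to\infty$.

**Remark 4.1.** If only (4.2) is known and $m\ge2$, then Theorem 4.1 holds with $C_2\lceil\log_2m\rceil$ in place of $C_2$. For linear problems, logarithmic bounds of this kind are due to Oswald [6] and Griebel and Oswald [2]. To see it, group the pairs $i<j$ by the highest binary digit in which $i-1$ and $j-1$ differ. There are $\lceil\log_2m\rceil$ groups. Each is a union of products $I\times J$, with the sets $I$ pairwise disjoint and the sets $J$ pairwise disjoint. Apply the mean value theorem and (4.2) to each product, and sum within a group by the Cauchy–Schwarz inequality. This gives (4.1) with the larger constant.

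## 5. Application to elliptic problems

Let $V\subset H_0^1(\Omega)$ be the piecewise linear finite element space on a shape-regular mesh of size $h$ in a polygon $\Omega$, with the norm $\|\nabla v\|_{L^2}$. For $f\in L^2(\Omega)$, consider

$$F(v)=\int_\Omega\big(\psi(\nabla v)-fv\big)\,dx,$$

where $\psi\in C^2(\mathbb R^2)$ and the eigenvalues of $\psi''$ lie in $[K,L]$. Then (2.2) holds and $F$ is of class $C^2$ on $V$. Conditions (4.1) and (4.2) hold with $C_2=mL$ by the Cauchy–Schwarz inequality.

Take the two level decomposition of [10, §5.1], which consists of a coarse space of mesh size $H$ and one subspace for each color of subdomains with overlap $\delta$. It satisfies (2.3) with $C_1^2\le c(1+H^2/\delta^2)$, where $c$ is independent of $h$, $H$ and $\delta$, see [12, p. 608]. With $\alpha_i=1/m$, Theorem 3.1 bounds the asymptotic reduction factor by

$$1-\frac{K}{mLC_1^2}.$$

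The bound in [10] is $1-(1+4mL^2C_1^2/K^2)^{-1}$, and it requires $F$ to be of class $C^3$. Both are independent of $h$ and $H$ when $m$ and $H/\delta$ are bounded.

## 6. Conclusion

For a smooth, strongly convex functional and a stable decomposition, the additive theorem of Tai and Espedal follows from the single estimate (3.1) and the trapezoidal rule. In the nonquadratic case, a second derivative at the minimizer suffices. The same rule completes the multiplicative theorem, provided that the strengthened Cauchy–Schwarz inequality is taken in its triangular form.
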